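# Contract Scheduling With Very Noisy Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contract scheduling makes an algorithm interruptible by running it repeatedly with growing time budgets. Angelopoulos and Kamali studied $r$-robust schedules that receive answers to $n$ binary queries about the interruption, of which a fraction $p$ may be wrong. We show how far their guarantee can be improved as $p$ approaches $1/2$, for deterministic schedules and queries fixed in advance. For every fixed $r\ge4$, the optimal acceleration ratio tends to the ratio attainable with a *single* error-free query, however large $n$ is. The speed of convergence changes abruptly at $r=9/2$. Let $\varepsilon=1-2p$. For $r>9/2$ and $n\ge\lceil 20/\varepsilon\rceil$, the best gain over one error-free query is $\varepsilon^2$, up to polylogarithmic factors. For $r<9/2$ it is at most $\exp(-\Omega(\varepsilon^{-1/6}))$. For small $\varepsilon$, no gain is possible with exponential schedules.

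## 1 Introduction

A system with anytime capabilities must give a useful answer whenever it is stopped. A *contract algorithm* offers less: it must be told its running time, and may return nothing if it is stopped early. Russell and Zilberstein [12] showed how to bridge the two notions by running the contract algorithm repeatedly. A *schedule* is an increasing sequence $X=(x_i)_{i\ge1}$ of running times, called *contracts*. If $\ell(X,T)$ is the longest contract completed by time $T$, the *acceleration ratio* of $X$ is

$$\sup_{T\ge 1}\frac{T}{\ell(X,T)}.$$

Doubling achieves ratio 4, and this is optimal. A schedule is *$r$-robust* if its ratio is at most $r$.

Angelopoulos and Kamali [1] asked how much better an $r$-robust schedule can do with a prediction about $T$. In one of their models, the prediction consists of answers to $n$ binary queries. For error-free answers they gave a schedule IDEAL, later shown to be optimal for all $r$ [2]. For a fraction $p\le1/2$ of wrong answers they gave a schedule ROBUST$_p$, with ratio at most $a^{1+1/n+2p}/(a-1)$ for a suitable base $a$. As $p\to1/2$ and $n\to\infty$, this bound tends to 4, the value without predictions. We determine what can be achieved at this end of the range.

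### 1.1 Our setting: queries that are wrong almost half of the time

We use the model of [1]. A *strategy* consists of $n$ queries $Q_1,\dots,Q_n:[1,\infty)\to\{\pm1\}$, together with an $r$-robust schedule $X_z$ for each answer string $z\in\{\pm1\}^n$. The queries are arbitrary partitions of the timeline. They are *non-adaptive*: none depends on the answers to the others.

Write $Q(T)$ for the string of correct answers. The string $z$ is *admissible* for $T$ if it differs from $Q(T)$ in at most $pn$ places. The acceleration ratio of the strategy is the supremum of $T/\ell(X_z,T)$ over all $T$ and all admissible $z$. Let $A_r(n,p)$ be its infimum over all strategies. As in [1], we assume that $pn$ is an integer. We always take $p<1/2$ and put $\varepsilon=1-2p$.

There is an obvious strategy: ask the same query $n$ times and take a majority vote. This yields one error-free bit. Define

$$b_r=\frac{r+\sqrt{r^2-4r}}2,\qquad d=\min\{b_r,3\},\qquad F(q)=\frac{q^{3/2}}{q-1},\qquad s_r=F(d).$$

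With one error-free bit, IDEAL chooses between two interleaved exponential schedules of base $d$ and has ratio $s_r$. Note that $d=3$ exactly when $r\ge9/2$. The *gain* over the majority vote is

$$G=s_r-A_r(n,p)\ \ge\ 0.$$

### 1.2 Results

Throughout, implied constants depend only on $r$. A schedule is *exponential* if $x_i=\gamma a^i$ for some $\gamma>0$ and $a>1$.

**Theorem 1.** *For every $r\ge4$ there is $\varepsilon_0>0$ such that the following hold for non-adaptive queries, whenever $0<\varepsilon\le\varepsilon_0$ and $pn$ is an integer.*

*(a) $G=O(\varepsilon^2\log^{10}(1/\varepsilon))$, for every $n$.*

*(b) If $r<9/2$, then $G\le\exp(-\Omega(\varepsilon^{-1/6}))$, for every $n$.*

*(c) If $r>9/2$ and $n\ge\lceil20/\varepsilon\rceil$, then $G=\Omega(\varepsilon^2/\log^2(1/\varepsilon))$.*

*(d) A strategy whose schedules are all exponential has acceleration ratio at least $s_r$.*

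The previous lower bounds [2, 3] count the strings in a Hamming ball. For every fixed $p<1/2$, they tend as $n\to\infty$ to the ratio attainable when $T$ is predicted exactly. Part (a) shows instead that very noisy queries are worth essentially one bit. Parts (a) and (c) identify the exponent of the remaining gain for $r>9/2$, and part (b) shows that the restriction on $r$ cannot be dropped. The strategies in [1, 2, 3] all choose among exponential schedules. By part (d), the construction in (c) has to leave this class.

**Example.** Take $r=5$, and let $n\to\infty$ and then $p\to1/2$. The earlier bounds for this model place the optimal ratio between $1.38$ and $4$. Theorem 1 shows that the limit is $3\sqrt3/2\approx2.598$.

The lower bounds have two ingredients. Section 2 shows that two schedules can beat $s_r$ together only on a bounded range of times. Section 3 shows that any strategy behaves locally like two schedules, on a range of $\ln T$ of length roughly $1/\varepsilon$. Section 4 gives the construction for (c).

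**Other related work.** The upper bounds in [2, 3] use adaptive comparison queries, which are outside our model. Distributional and multiple predictions are studied in [4], and randomized schedules in [13]. List decoding at noise rates near $1/2$ is studied in [8], and with adaptivity in [9]. A bound on the list size does not suffice here, since we need to control where the candidate times lie.

Several of our tools are known. The recurrence in Section 2 is the one behind scheduling on two processors [7]. The use of its complex roots to bound the horizon is familiar from bounded ray searching [11]. In Section 3 we use the sensitivity bound of Langberg and Schulman [10], in a role similar to that of Ball's plank theorem [5], and rounding in the style of Beck and Fiala [6].

### 1.3 Preliminaries

We set $\ell(X,T)=1$ if no contract has completed; nothing depends on this convention. Write $s=s_r$ and $P=\ln d$. The function $F$ decreases on $(1,3]$ and increases on $[3,\infty)$. Hence $F(q)\ge s$ for $1<q\le b_r$, with equality only at $q=d$.

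Let $S_i=x_1+\dots+x_i$ and $q_i=S_i/S_{i-1}$. An interruption just before $S_{i+1}$ shows that an $r$-robust schedule has $S_{i+1}\le rx_i$ for large $i$, that is, $q_{i+1}\le r(1-1/q_i)$. The map $q\mapsto r(1-1/q)$ is increasing, fixes $b_r$, and lies below the diagonal for $q>b_r$. Thus, for any $\delta>0$ and all sufficiently large $i$,

$$\frac r{r-1}\le q_i\le\min\{r,\ b_r+\delta^2\}.\tag{1}$$

We call $u=\ln T$ the *position* of time $T$. Given $\delta$, put $c=s-\delta$. A schedule *serves* $u$ if $T/\ell(X,T)\le c$. The large positions that it serves are those in the intervals $J_i=[\ln S_i,\ \ln(cx_i)]$. When $J_i$ is nonempty, its length is

$$|J_i|=\tfrac12\ln q_i-\ln\frac{F(q_i)}c.\tag{2}$$

For $x,y\in\mathbb R^n$, let $\langle x,y\rangle=\frac1n\sum x_iy_i$ and $\|x\|_1=\frac1n\sum|x_i|$. Then $z$ is admissible for $T$ exactly when $\langle z,Q(T)\rangle\ge\varepsilon$. Since $\varepsilon n$ is a positive integer, $1/n\le\varepsilon$.

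## 2 Two schedules on a bounded horizon

Fix a finite family $\mathcal X$ of $r$-robust schedules. We only consider positions so large that (1) holds for every member of $\mathcal X$. We first show that two schedules that serve almost everything must resemble those of IDEAL.

**Lemma 2.** *There are constants $\beta,\Lambda,\delta_0>0$, with $\beta\le P/100$, such that the following holds for $\delta\le\delta_0$. Let $X,X'\in\mathcal X$. Suppose that every subinterval of length $\beta$ of an interval $I$ contains a position served by $X$ or $X'$. Then every contract of $X$ or $X'$ that completes in $I$, at distance at least $\Lambda$ from its ends, satisfies*

$$|\ln q_i-P|\le P/100,\qquad \big||J_i|-P/2\big|\le P/100.$$

*Proof.* Otherwise, take counterexamples with $\beta,\delta\to0$ and $\Lambda\to\infty$. Translate each so that the offending contract completes at position 0. By (1), along a subsequence the completion positions converge to two bi-infinite sequences.

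In the limit, all ratios $q_i$ lie in $[r/(r-1),b_r]$, and by (2) at least one differs from $d$. The closed intervals $J_i$ of the two sequences, now defined with $c=s$, cover the line.

Let $(u_i)$ be one of the two sequences, and put $g_i=|J_i|$, with $g_i=0$ if $J_i$ is empty. Define

$$\Phi(u)=\tfrac12(u-u_i)+\max\{0,\ u_i+g_i-u\}\qquad(u_i\le u<u_{i+1}).$$

This function is bounded. Its slope is $-1/2$ where the sequence serves $u$, and $+1/2$ elsewhere. By (2), at $u_i$ it jumps down by at least

$$\tfrac12\ln q_i-g_i=\min\{\tfrac12\ln q_i,\ \ln(F(q_i)/s)\}.$$

This quantity is nonnegative, and vanishes only if $q_i=d$.

Define $\Phi'$ in the same way for the other sequence. Since the line is covered, $\Phi+\Phi'$ is non-increasing. It is also bounded, so the jumps are summable. Hence, for both sequences, $q_i\to d$ as $i\to\pm\infty$.

Far out in either direction, the intervals $J_i$ and the gaps between them therefore have length $P/2+o(1)$. Each gap of the first sequence lies inside a single interval of the second. At the right end of such a gap, $\Phi=P/2+o(1)$ and $\Phi'=P/4+o(1)$. So the monotone function $\Phi+\Phi'$ tends to $3P/4$ at both ends, and is constant. All ratios then equal $d$, a contradiction. ∎

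We will decrease $\delta_0$ when needed. Take $N$ consecutive half-open intervals of length $\beta/2$, and place in them an evenly spaced grid of mesh $h\le\delta^2$. The grid points in one interval form a *block*. Any $W$ consecutive blocks form a *window*.

A two-colouring of the grid is *$W$-covered* if, for every window and each colour, there is a schedule in $\mathcal X$ with the following property. Every point of that colour in the window lies between two points of its own block that the schedule serves. The two points may coincide, and the schedule may change from window to window.

**Lemma 3.** *There is a constant $C$ such that, for $\delta\le\delta_0$, no colouring is $W$-covered in any of the following cases.*

*(i) $r\ge9/2$, $W=\lceil C\log(1/\delta)\rceil$ and $N=\lceil C\delta^{-1/2}\rceil$.*

*(ii) $r<9/2$ and $W=N=\lceil C\log(1/\delta)\rceil$.*

*(iii) All members of $\mathcal X$ are exponential, the grid is sufficiently far out, and $W=N=\lceil C\rceil$.*

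*Proof.* Suppose that a $W$-covered colouring exists. We first recover the contracts from the colouring, and then show that they satisfy a recurrence with no long positive solution.

*Runs.* Consider a window and its two schedules. Every block contains a served point, so Lemma 2 applies. The *core* of the window is the part at distance at least $\Lambda+10\ln r$ from its ends. In and near the core, the intervals $J_i$ have length at most $0.51P$ and the gaps between them have length at least $0.48P$. A gap is longer than a block. Hence every point in and near the core is itself served by the schedule of its colour.

A *run* is a maximal sequence of consecutive grid points of one colour. It is *long* if it spans at least $0.4P$. In the core we have three facts:

- Each run lies in a single interval $J_i$ of the schedule of its colour.
- Each interval $J_i$ contains at most one long run.
- The grid points in a gap of one schedule all belong to one long run of the other colour, and different gaps give different runs.

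It follows that long runs alternate in colour. It also follows that successive long runs of one colour are served by successive contracts.

Number the long runs that meet some core from left to right. There are $\Omega(N)$ of them. Let $t_j$ be the time whose position is the first point of run $j$. The grid point just before run $j+1$ has the colour of run $j$. It lies in the same interval $J_i$ as run $j$, since a gap between them would contain a further long run. Therefore

$$\text{the contract serving run $j$ ends by time $t_j$ and has length at least }e^{-h}t_{j+1}/c.\tag{3}$$

Moreover, $e^{0.4P}\le t_{j+1}/t_j\le e^{0.52P}$.

*The recurrence.* Put $c'=s-\delta/2$. In cases (i) and (ii) we find positive numbers $U_j$ such that, for $\Omega(N)$ consecutive indices $j$,

$$U_j\le c'(U_{j-1}-U_{j-3}).\tag{4}$$

In case (i), let $U_j=t_{j+1}+t_{j-1}+t_{j-3}+\cdots$, summing over all numbered runs. We may assume $W\le N/2$. For all but the first $O(W)$ and the last $O(1)$ indices $j$, some core contains the runs $j-2L,\dots,j+1$, where $L=\Omega(W)$. The runs $j,j-2,\dots,j-2L$ are served by distinct contracts of one schedule, and all of these end by $t_j$. By (3), the first $L+1$ terms of $U_j$ sum to at most $ce^ht_j$. The remaining terms decrease geometrically, and sum to at most $\delta^2t_j$ if $C$ is large. Hence $U_j\le c't_j$. This is (4), because $t_j=U_{j-1}-U_{j-3}$.

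In case (ii) there is only one window. Let $U_j$ be the completion time of the contract serving run $j$. The contract serving run $j-1$ has length $U_{j-1}-U_{j-3}$. So (3) gives $U_j\le t_j\le ce^h(U_{j-1}-U_{j-3})$, which implies (4).

Now define $a\in(0,1)$ by $c'=a^3/(1-a^2)$, and let $B=a/(1-a^2)$. Then

$$y^3-c'y^2+c'=(y+a)(y^2-By+aB).$$

By (4), the positive numbers $V_j=U_j+aU_{j-1}$ satisfy

$$V_j-BV_{j-1}+aBV_{j-2}\le0.\tag{5}$$

*Case (i).* Here $s=3\sqrt3/2$, which corresponds to $a=\sqrt3/2$. So our $a$ is at most $\sqrt3/2-\Omega(\delta)$. The quadratic factor has roots $\rho e^{\pm\mathrm i\omega}$ with $0<\omega<\pi/2$ and

$$\sin^2\omega=1-\frac1{4(1-a^2)}=\Omega(\delta).$$

Put $Y_j=V_j/\rho^j$. After shifting indices, (5) reads $Y_{j-1}+Y_{j+1}\le2Y_j\cos\omega$ for $0<j<M$, where $M=\Omega(N)$. Multiply by $\sin(\pi j/M)$ and sum over $j$. Since all $Y_j$ are positive, we obtain $\cos(\pi/M)<\cos\omega$. Thus $M<\pi/\omega=O(\delta^{-1/2})$, a contradiction for large $C$.

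*Case (ii).* Here $s>3\sqrt3/2$. For small $\delta_0$, the quadratic factor has real roots $y_1<\sqrt3<y_2$, with $y_2/y_1$ bounded away from 1. Both satisfy $F(y^2)=c'$. Since $F(b_r)=c'+\delta/2$, we have $y_1^2\ge b_r+\Omega(\delta)$.

On the other hand, (1) gives $V_j\le(b_r+\delta^2)V_{j-2}$. So $\zeta_j=y_1-V_j/V_{j-1}$ is $\Omega(\delta)$ for at least one of any two consecutive indices. Inequality (5) can be written as

$$V_{j+1}-y_1V_j\le y_2(V_j-y_1V_{j-1}).$$

Whenever $\zeta_j>0$, this gives $\zeta_{j+1}\ge(y_2/y_1)\zeta_j$. But $\zeta_j<y_1$ for all $j$. Hence $N=O(\log(1/\delta))$, a contradiction for large $C$.

*Case (iii).* Let the two schedules have bases $\alpha\ge\alpha'$. Both bases are at most $b_r$, and far enough out the ratios $q_i$ are within $\delta^2$ of them. By (2), a gap of the first schedule has length at least $\frac12\ln\alpha+\ln(s/c)-O(\delta^2)$. An interval of the second has length at most $\frac12\ln\alpha'-\ln(s/c)+O(\delta^2)$. Since $\ln(s/c)\ge\delta/3$ and $h\le\delta^2$, one such interval cannot contain all the grid points of one such gap. This contradicts the facts about runs. ∎

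## 3 Binary predictions: the lower bounds

We now show that noisy queries always produce a covered colouring. The next lemma concerns only binary words. Its bound does not depend on the number of points in a block, which allows us to use an arbitrarily fine grid.

**Lemma 4.** *Let $1\le W\le N$. Consider $N$ finite linearly ordered blocks, each with at least two points, and a word $Q(u)\in\{\pm1\}^n$ for each point $u$. Suppose that*

$$\frac1n\le\varepsilon\le\frac1{4800\,NW^4\log_2(2N)}.\tag{6}$$

*Then the points can be two-coloured so that, for every window and each colour, some $z\in\{\pm1\}^n$ has the following property. Every point of that colour in the window lies between two, possibly equal, points $u$ of its block that satisfy $\langle z,Q(u)\rangle\ge\varepsilon$.*

The *mass* of a set of queries is its size divided by $n$. We need two standard facts.

**Lemma 5.** *(i) Let $V\subseteq\mathbb R^n$ be a subspace of dimension at most $K$, and let $\lambda>0$. For every $i$ outside a set of mass at most $K\lambda$, there is $y\in[-1,1]^n$ such that $\langle y,v\rangle=\lambda v_i$ for all $v\in V$.*

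*(ii) Given $y\in[-1,1]^n$ and $m$ words in $\{\pm1\}^n$, there is $z\in\{\pm1\}^n$ whose inner product with each word differs from that of $y$ by at most $m/n$.*

*Proof.* (i) By Auerbach's lemma, $V$ has a basis $(v^l)$ with $\|v^l\|_1=1$ in which every coefficient of a vector $v$ has absolute value at most $\|v\|_1$. Thus $|v_i|\le w_i\|v\|_1$, where $w_i=\sum_l|v^l_i|$. The average of the $w_i$ is at most $K$, so $w_i\le1/\lambda$ outside a set of mass $K\lambda$. For such $i$, the functional $v\mapsto\lambda v_i$ has norm at most 1 on $V$. The Hahn–Banach theorem gives $y$.

(ii) The vectors in $[-1,1]^n$ with the same $m$ inner products as $y$ form a nonempty polytope. A vertex of it has at most $m$ coordinates outside $\{\pm1\}$. Round these to the nearest sign. ∎

*Proof of Lemma 4.* We first outline the argument. We colour the points according to one well-chosen query, using Lemma 5 to imitate that query on a few marked points. This works if the marked points locate the query's sign changes exactly. It can fail only in blocks where many groups of queries change sign at different places. In those blocks the words have high dimension, which lets us make an extra point admissible.

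Set

$$R=4W^2,\qquad \theta=\frac1{400NW^2\log_2(2N)},\qquad D=\lfloor\log_2(1/\theta)\rfloor+1,\qquad\lambda=\frac\theta{2W}.$$

Since $W\le N$, we have $D\le14\log_2(2N)$. Hence $6NRD\theta<1$.

*Step 1: marking.* Treat each block separately, and begin by marking its first and last points. A *cell* is a pair of consecutive marked points. It is *tight* if there is no point of the block between them. A query is *assigned* to a cell if its values on the marked points change sign exactly once, and do so in that cell. A cell is *heavy* if the queries assigned to it have mass at least $\theta$.

Proceed in rounds. If there are at least $2R$ heavy cells, stop and call the block *rich*. Otherwise, if all heavy cells are tight, stop. Otherwise, split every heavy cell that is not tight, as follows.

Let $\mu$ be the mass assigned to the cell. For a point $u$ in the cell, let $\mu(u)$ be the mass of the assigned queries whose value at $u$ equals their value at the right end. This is 0 at the left end and $\mu$ at the right end. So there are adjacent points $u<u'$ with $\mu(u)<\mu/2\le\mu(u')$. Mark both.

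A query assigned to a new cell was assigned to its parent. The new cell between $u$ and $u'$ is tight, and each of the other new cells receives mass at most $\mu/2$. Cells that are not split gain no mass. Hence there are at most $D$ rounds of splitting, and at most $4RD$ points are marked.

Call a query *unresolved* if, in some block that is not rich, it is assigned to a cell that is not tight. Such cells are not heavy, so the unresolved queries have mass at most $4NRD\theta$.

*Step 2: choosing a query.* For each window, apply Lemma 5(i) to the span of the words of its marked points. This span has dimension at most $4RDW$. The exceptional queries over all windows have mass at most $4NRDW\lambda=2NRD\theta$. Since $6NRD\theta<1$, some query $i$ is neither exceptional nor unresolved. Fix it.

*Step 3: the colouring.* We use the colours $\pm1$. In each block, each colour that occurs gets two marked *witnesses*, which enclose all points of that colour. Let $a$ and $b$ be the first and last points of the block, and let $\sigma=Q_i(a)$.

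- If $Q_i(b)=\sigma$, give the whole block colour $\sigma$. The witnesses are $a$ and $b$.
- Suppose that $Q_i(b)=-\sigma$ and the block is not rich. Let $u$ be the last marked point with value $\sigma$, and $u'$ the first with value $-\sigma$. Either $u'<u$, or the two form a tight cell, because $i$ is not unresolved. Give colour $\sigma$ to the points up to $u$, with witnesses $a,u$. Give colour $-\sigma$ to the rest, with witnesses $u',b$.
- Suppose that $Q_i(b)=-\sigma$ and the block is rich. Let $v_1<\dots<v_{2R}$ be the right ends of $2R$ heavy cells. Give colour $\sigma$ to the points up to $v_R$, with witnesses $a$ and any one of $v_{R+1},\dots,v_{2R}$. Give colour $-\sigma$ to the rest, with witnesses $b$ and any one of $v_1,\dots,v_R$.

In the last case we call the witness that remains to be chosen *free*. It has $R$ *candidates*. At every other witness, the value of query $i$ equals the colour of the witness.

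*Step 4: candidates are far from any small subspace.* Let $U$ be a subspace of dimension at most $2W$. We claim that at most $2W+1$ candidates of a free witness have words at $\|\cdot\|_1$-distance less than $\theta$ from $U$.

Suppose that $w_0<\dots<w_{2W+1}$ are such candidates. For $l\ge1$, let $E_l=Q(w_l)-Q(w_{l-1})$, and let $\Gamma_l$ be the set of queries assigned to the heavy cell ending at $w_l$. The sets $\Gamma_l$ are disjoint. On $\Gamma_l$, the vector $E_l$ has entries $\pm2$, and every other $E_{l'}$ vanishes.

Let $f_l$ equal $E_l/2$ on $\Gamma_l$ and 0 elsewhere. There are more than $\dim U$ of these vectors. So some combination $y=\sum\alpha_lf_l$ with $\max|\alpha_l|=1$ is orthogonal to $U$. Then $y\in[-1,1]^n$, and $|\langle y,E_l\rangle|\ge2\theta$ for an index with $|\alpha_l|=1$. But $E_l$ is at distance less than $2\theta$ from $U$. This contradiction proves the claim.

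*Step 5: the answer string.* Fix a window and a colour $\sigma$. There are at most $2W$ witnesses of this colour in the window, of which at most $W$ are free. Choose each free witness independently and uniformly from its candidates.

By Step 4, the word of a given free witness is at distance less than $\theta$ from the span of the words of the other witnesses with probability at most $(2W+1)/R$. Since $W(2W+1)<R$, there is a choice for which this happens to no free witness. By duality, each free witness $v$ then has a vector $y_v\in[-1,1]^n$ that satisfies $\langle y_v,Q(v)\rangle\ge\theta$ and is orthogonal to the words of all the other witnesses.

Step 2 provides $y\in[-1,1]^n$ with $\langle y,Q(u)\rangle=\lambda Q_i(u)$ at all marked points of the window. Put

$$y^*=\frac12\Big(\sigma y+\frac1W\sum_{v\text{ free}}y_v\Big)\in[-1,1]^n.$$

At a witness that is not free, the inner product with $y^*$ is $\lambda/2$. At a free witness, it is at least $(\theta/W-\lambda)/2=\lambda/2$. By Lemma 5(ii), some $z\in\{\pm1\}^n$ has inner product at least

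$$\frac\lambda2-\frac{2W}n\ \ge\ \frac\theta{4W}-2W\varepsilon\ \ge\ \varepsilon$$

with the word of every witness. The last step uses (6), which says that $\theta\ge12W^2\varepsilon$. ∎

*Proof of Theorem 1(a), (b) and (d).* Suppose that a strategy has acceleration ratio at most $s-\delta$, where $0<\delta\le\delta_0$. Let $\mathcal X$ consist of its schedules $X_z$. Take the grid of Section 2, and give each point the word of correct answers at that time.

If $z$ is admissible at a point, then $X_z$ serves that point. So if (6) holds, Lemma 4 produces a $W$-covered colouring. For the values of $N$ and $W$ in Lemma 3, it follows that

$$\varepsilon>\frac1{4800\,NW^4\log_2(2N)}.\tag{7}$$

For $\varepsilon_0$ small enough, (7) rules out $\delta=\delta_0$. Hence $G\le\delta_0$, and (7) holds for every $\delta\in(0,G)$.

If $r\ge9/2$, then (7) gives $\sqrt\delta=O(\varepsilon\log^5(1/\delta))$. Either $\delta\le\varepsilon^2$, or $\log(1/\delta)\le2\log(1/\varepsilon)$. In both cases $\delta=O(\varepsilon^2\log^{10}(1/\varepsilon))$.

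If $r<9/2$, then (7) gives $\log^6(1/\delta)=\Omega(1/\varepsilon)$. This proves (b), and with it the remaining case of (a).

For exponential schedules, $N$ and $W$ do not depend on $\delta$. So (7) fails for every $\delta>0$ once $\varepsilon_0$ is small. This proves (d). ∎

## 4 Beating the majority vote

We complement the lower bounds with a strategy for $r>9/2$. In this range $s=3\sqrt3/2$.

The idea is as follows. Over $K$ steps, a slightly bent pair of schedules of base 3 beats $s$ by about $1/K^2$. By Lemma 3, no such pair lasts forever. We therefore keep two pairs available, with staggered lifetimes, and move the queries from one pair to the other a few at a time. Because this happens slowly, every answer string leaves the schedule time to switch between pairs. Switching requires growth factors on both sides of 3, which is where we use $r>9/2$.

*Proof of Theorem 1(c).* Let $l_0$ be a large integer depending only on $r$. Set

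$$k=\lceil20/\varepsilon\rceil,\quad m=4\lceil C\log(1/\varepsilon)\rceil,\quad K=km,\quad\xi=\frac1{4K^2},\quad l_1=l_0+\lceil\log_3(2/\xi)\rceil.$$

For a suitable constant $C$ and all small $\varepsilon$, we have $m\ge16l_1+32$.

*The bent sequences.* For even $j\in\mathbb Z$, let $w_j$ be the distance from $j$ to $m/2+2K\mathbb Z$. For odd $j$, let it be the distance to $K+m/2+2K\mathbb Z$. Define

$$t_j=3^{j/4}\Big(1-\frac{w_j^2}{10K^2}\Big),\qquad y_j=t_j-t_{j-4},\qquad I_j=[t_j,t_{j+2}).$$

The factor in parentheses lies in $[0.9,1]$, and changes by $O(1/K)$ between $j$ and $j+2$. Hence $y_j=\frac23t_j(1+O(1/K))$, and both $t_j$ and $y_j$ increase with $j$. The even intervals $I_j$ partition the timeline, and so do the odd ones. The *class* of $I_j$ is $j\bmod4$.

The even sequence has its *kinks* at $K+m/2+2K\mathbb Z$, and the odd sequence at $m/2+2K\mathbb Z$. Between consecutive kinks, the factor in parentheses is a quadratic $H$, which satisfies

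$$3H(j)-H(j-4)-2H(j+2)=2.4/K^2.$$

Thus, if $j$ is at distance at least 4 from the kinks of its sequence,

$$\frac{t_{j+2}}{y_j}=\frac{3\sqrt3\,H(j+2)}{2H(j+2)+2.4/K^2}\le\frac s{1+K^{-2}}.\tag{8}$$

*The queries.* The *even question* has answer $+1$ on the intervals of class 0, and $-1$ on those of class 2. The *odd question* has answer $+1$ on class 1, and $-1$ on class 3.

Split the queries into $k$ groups of nearly equal size. Since $n\ge k$, each group has mass at most $2/k\le\varepsilon/10$. *Slot* $g$ consists of the indices $gm,\dots,(g+1)m-1$ and the times in $[t_{gm},t_{(g+1)m})$. Let $o(g)$ be the distance from $g$ to $2k\mathbb Z$. On the times of slot $g$, the first $o(g)$ groups agree with the odd question, and the other groups agree with the even question. This defines $n$ fixed queries.

Exactly one group changes its question from one slot to the next. Each kink lies in the middle of a slot in which no group uses the question of that parity.

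*Decoding.* Fix $z$. Let $v_0(g)$ be $1/n$ times the sum of the answers $z_i$ of the queries that use the even question in slot $g$. Define $v_1(g)$ in the same way for the odd question, and put $v_2=-v_0$ and $v_3=-v_1$. If a time $T$ in slot $g$ lies in intervals of classes $\rho$ and $\rho+1$, then

$$\langle z,Q(T)\rangle=v_\rho(g)+v_{\rho+1}(g).$$

Choose a class $\rho_g$ that maximizes $v_\rho(g)$. If only one question is used in slot $g$, choose $\rho_g$ of that parity. This is possible because the other two values are zero. Consequently, the sequence with the parity of $\rho_g$ has no kink in slot $g$.

We claim that

$$\text{if $z$ is admissible for $T$ in slot $g$, then $T$ lies in intervals of classes $\rho_{g-1}$ and $\rho_g$.}\tag{9}$$

Each $v_\rho$ changes by at most $\varepsilon/10$ between consecutive slots. So for $\rho\in\{\rho_{g-1},\rho_g\}$ we have $v_\rho(g)\ge\max_{\rho'}v_{\rho'}(g)-\varepsilon/5$. If $T$ is not in an interval of class $\rho$, it is in one of class $\rho+2$. Then $\langle z,Q(T)\rangle\le-v_\rho(g)+\max_{\rho'}v_{\rho'}(g)<\varepsilon$. This proves (9).

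*The schedule.* Let $j_g$ be the first index of class $\rho_{g-1}$ in slot $g$. Choose $\Delta\in\{-1,0,1,2\}$ with $\rho_g\equiv\rho_{g-1}+\Delta\pmod4$. The schedule $X_z$ runs a batch of contracts for each $g=-1,0,1,\dots$ in turn. In batch $g$, contract $l=0,1,\dots$ has length

$$(1-\xi)\big((1-\lambda_l)y_j+\lambda_ly_{j+\Delta}\big),\qquad\text{where } j=j_g+4l,\quad\lambda_l=\min\{1,l/l_0\}.$$

The batch ends with the contract for which $j+\Delta=j_{g+1}-4$. It has more than $l_1$ contracts.

The ratio of consecutive lengths is $3+O(1/l_0+1/K)$, including between batches. If all these ratios lie in $[3-\nu,3+\nu]$, then

$$\frac{S_{i+1}}{x_i}\le3+\nu+\frac{3-\nu}{2-\nu}.$$

The right side tends to $9/2$ as $\nu\to0$, and the first contract ends before time 1. Hence $X_z$ is $r$-robust when $l_0$ is large and $\varepsilon$ is small.

*Completion times.* We show by induction that batch $g$ starts by time $t_{j_g-4}$. This holds for the first batch, which starts at time 0. Assume it for batch $g$. Since the $y_j$ increase and their sums telescope,

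$$\text{contract $l$ ends by }\max\{t_j,t_{j+\Delta}\}.\tag{10}$$

Moreover,

$$\text{for $l\ge l_1$, contract $l$ ends by }t_{j+\Delta}.\tag{11}$$

Statement (11) follows from (10) unless $\Delta=-1$. In that case, contract $l_0$ ends by $t_{j_g+4l_0}$, and the later contracts up to $l$ have total length at most $(1-\xi)t_{j-1}$. Also,

$$t_{j_g+4l_0}\le2\cdot3^{l_0-l}\,t_{j-1}\le\xi t_{j-1},$$

which proves (11). Applying (11) to the last contract of the batch completes the induction.

*The acceleration ratio.* Let $z$ be admissible for $T\ge1$, and let $g\ge0$ be the slot of $T$. By (9), $\Delta\ne2$ and $T\in I_j\cap I_{j+\Delta}$ for some $j=j_g+4l$. Here either $l=-1$, or $l$ is the number of a contract in batch $g$.

- If $l=-1$, the last contract of the previous batch has length $(1-\xi)y_j$ and has ended by $t_j\le T$.
- If $0\le l<l_1$, contract $l$ has ended by $T$, by (10). Its length is at least $(1-\xi)\min\{y_j,y_{j+\Delta}\}$.
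- If $l\ge l_1$, contract $l$ has ended by $T$, by (11). Its length is $(1-\xi)y_{j+\Delta}$.

In the first two cases, the indices involved are at distance at least 4 from the middle of every slot. In the third, the sequence containing $j+\Delta$ has no kink in slot $g$. So (8) applies in each case. Since $T<\min\{t_{j+2},t_{j+\Delta+2}\}$, we obtain

$$\frac T{\ell(X_z,T)}\le\frac s{(1-\xi)(1+K^{-2})}\le\frac s{1+1/(2K^2)}.$$

Finally, $K=O(\varepsilon^{-1}\log(1/\varepsilon))$, so $G=\Omega(\varepsilon^2/\log^2(1/\varepsilon))$. ∎

## 5 Conclusion

As the error fraction approaches $1/2$, any number of non-adaptive queries is worth one reliable bit, at every fixed robustness. The remaining gain is nearly quadratic in $1-2p$ above robustness $9/2$, given enough queries, and superpolynomially small below it.

Three questions remain open. For $r>9/2$, our bounds differ by a power of $\log(1/\varepsilon)$. For $4<r\le9/2$, we have only upper bounds on the gain, and we do not know whether it vanishes for all small $\varepsilon$. Last, Lemma 4 relies on the queries being fixed in advance, so our lower bounds do not cover adaptive queries.

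## References

[1] S. Angelopoulos and S. Kamali. Contract scheduling with predictions. arXiv:2011.12439, 2020.

[2] S. Angelopoulos, D. Arsénio and S. Kamali. Competitive sequencing with noisy advice. arXiv:2111.05281, 2021.

[3] S. Angelopoulos and S. Kamali. Rényi-Ulam games and online computation with imperfect advice. arXiv:2301.01631, 2023.

[4] S. Angelopoulos, M. Bienkowski, C. Dürr and B. Simon. Contract scheduling with distributional and multiple advice. arXiv:2404.12485, 2024.

[5] K. Ball. The plank problem for symmetric bodies. *Inventiones Mathematicae* 104, 1991.

[6] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics* 3, 1981.

[7] D. S. Bernstein, T. J. Perkins, S. Zilberstein and L. Finkelstein. Scheduling contract algorithms on multiple processors. *Proc. AAAI*, 2002.

[8] V. M. Blinovsky. Bounds for codes in the case of list decoding of finite volume. *Problems of Information Transmission* 22, 1986.

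[9] M. Gupta and R. Y. Zhang. List decoding bounds for binary codes with noiseless feedback. arXiv:2410.01951, 2024.

[10] M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. *Proc. SODA*, 2010.

[11] A. López-Ortiz and S. Schuierer. The ultimate strategy to search on $m$ rays? *Theoretical Computer Science* 261, 2001.

[12] S. J. Russell and S. Zilberstein. Composing real-time systems. *Proc. IJCAI*, 1991.

[13] I. Zaakour, M. Degryse, C. Dürr, V. Perchet and S. Angelopoulos. Harnessing randomization in learning-augmented contract scheduling. arXiv:2612.43210, 2026.
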